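\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\Ob}{\overline{\Omega}}

\begin{document}

\title{Sobolev Type Fractional Equations with Variable Coefficients:\\
a Level Set Criterion for Unique Continuation\\
and Approximate Multi-Integral Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Sobolev type equation ${}^CD^{\alpha}_t[Lu]=Eu$, $0<\alpha\le1$,
in $H^1_0$ of a smooth bounded domain, where $L=\kappa\rho-\dv(G\nabla)$ and
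$E=\dv(aG\nabla)$ have smooth positive coefficients and $a$ is scalar.
For generic $a$, we characterize the open sets $\omega$ from which unique
continuation holds. Unless the constant $\kappa$ lies in a countable set, the
criterion is purely geometric: for almost every $\lambda$, of any two adjacent
components of $\{a\neq\lambda\}$, at least one meets $\omega$. The same criterion
decides approximate controllability in $H^1_0$ by multi-integral controls, also
with a bounded nonlinearity and a nonlocal term of compact range.
If $a$ is not constant, finitely many scalar controls never suffice in dimension
two or more. In dimension one, if $a$ has finitely many critical points, the least
number needed is the largest cardinality of a regular level set.
Two examples with analytic coefficients are given.
\end{abstract}


\section{Introduction}

Equations of Sobolev type are evolution equations in which an elliptic operator
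acts on the time derivative. They describe, among other processes, seepage in
fissured rock \cite{BZK,ST}. A fractional time derivative adds memory to such
models; see \cite{KST} for the underlying calculus.

The control of Sobolev type fractional equations has mostly been studied in an
abstract setting. Debbouche and Torres \cite{DT} considered a nonlocal semilinear
system driven by several controls that act through their time integrals, together
with a Lagrange problem for these multi-integral controls. Approximate
controllability of related systems is treated in \cite{KDB,Mah}, under the
hypothesis that the linear part is approximately controllable. This leaves the
question of which partial differential equations satisfy the hypothesis.

For concrete equations of integer order, controllability and unique continuation
were studied by Micu \cite{Micu}, Zhang and Zuazua \cite{ZZ}, Fedorov and Ruzakova
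\cite{FR}, and Chaves-Silva and Souza \cite{CS}. In their equations, as in the
example of \cite{DT}, the leading coefficients are constant and the generator is
a multiple of the identity plus a compact operator. A heterogeneous medium does
not have this structure, because the spectrum of the generator then contains the
range of the ratio of the leading coefficients (cf.\ \cite{NTH}). We are not aware
of an earlier criterion in this situation, even for $\alpha=1$.

Here we give one when the two principal parts differ by a scalar factor $a(x)$,
as they do in every isotropic medium. Let
\begin{equation}\label{eq:LE}
Lu=\kappa\rho u-\dv(G\nabla u),\qquad Eu=\dv(aG\nabla u)
\end{equation}
on a smooth bounded domain $\Omega\subset\R^n$, with smooth positive coefficients
and Dirichlet conditions. For $0<\alpha\le1$ and $t\in J=[0,T]$ we consider
\begin{equation}\label{eq:sys}
{}^CD^{\alpha}_t[Lu(t)]=Eu(t)+f(t,u(t))
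+\int_0^t[\cB_1\fu_1(s)+\cdots+\cB_k\fu_k(s)]\,ds,
\end{equation}
\begin{equation}\label{eq:nonloc}
u(0)=u_0+h(u),
\end{equation}
and the free equation
\begin{equation}\label{eq:free}
{}^CD^{\alpha}_t[Lu(t)]=Eu(t).
\end{equation}
The state space is $H^1_0(\Omega)$ throughout.

Call the components of $\Omega\setminus\{a=\lambda\}$ the cells at level $\lambda$,
and call a cell hidden if it misses a given open set $\omega$. Under a generic
finiteness assumption on the critical points of $a$, we prove that
\eqref{eq:free} has unique continuation from $\omega$ exactly when, for almost
every $\lambda$, no two adjacent cells are hidden and no hidden cell is resonant.
Resonance is an eigenvalue condition on a single cell. It can be disregarded
unless $\kappa$ belongs to a countable set. Thus unique continuation is governed
by the arrangement of the level sets of $a$. For instance, it holds from every
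$\omega\subset(0,\pi)$ when $a=1$. When $a=1+\varepsilon\cos mx$, it fails as soon
as $\omega$ leaves a gap longer than one period, however small $\varepsilon>0$ is.

Several of our tools are classical. Modes with a logarithm and a jump on a level
set go back to Barston's work on cold plasmas \cite{Bar}; for a recent
two-dimensional analysis see Kachanovska and Peillon \cite{KP}. Regularity for
elliptic operators that degenerate linearly on a smooth boundary is due to
Baouendi and Goulaouic \cite{BG}. The rank condition for bounded generators is
Triggiani's \cite{Tri}, the link between spectral multiplicity and the number of
controls is Fattorini's \cite{Fat}, and the passage to the semilinear system is a
standard fixed point argument (cf.\ \cite{Sei}). The main new step is
Lemma~\ref{lem:key}, which carries information across a level set where
ellipticity is lost.

Section~\ref{sec:2} fixes notation and treats the degenerate problem on one cell.
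Section~\ref{sec:3} proves the criterion (Theorem~\ref{thm:uc}) and the
countability of the exceptional $\kappa$ (Theorem~\ref{thm:kappa}).
Section~\ref{sec:4} deduces the conditions for controllability and for the
existence of optimal pairs (Theorem~\ref{thm:control}), and counts the scalar
controls needed (Theorem~\ref{thm:number}). Section~\ref{sec:5} contains two
examples.


\section{Preliminaries}\label{sec:2}

All functions are real valued, $\omega\subset\Omega$ is open and nonempty, and
$c,K$ denote positive constants that may change from line to line.

\begin{definition}
For $\beta>0$ put $I^{\beta}g(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}g(s)\,ds$,
and let $I^0$ be the identity. The Caputo derivative of order $0<\alpha\le1$ is
${}^CD^{\alpha}_tg=\frac{d}{dt}I^{1-\alpha}(g-g(0))$.
\end{definition}

The following assumption is in force in the whole paper.
\begin{itemize}
\item[($H_1$)] $\Omega\subset\R^n$, $n\ge1$, is bounded, open and connected, with
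$C^\infty$ boundary. The functions $a,\rho$ and the symmetric matrix $G$ are
$C^\infty$ and positive (definite) on $\Ob$, and $\kappa>0$ is a constant.
\end{itemize}
Give $H=H^1_0(\Omega)$ the inner product
$(u,v)_H=\int_\Omega(G\nabla u\cdot\nabla v+\kappa\rho uv)$, and write
$\|\cdot\|_2$ for the norm of $L^2(\Omega)$. The operator
$L:H^2(\Omega)\cap H\to L^2(\Omega)$ is an isomorphism, and
$(L^{-1}g,v)_H=\int_\Omega gv$. The operator $A=-L^{-1}E$ extends to $H$ by
$$
(Au,v)_H=\int_\Omega aG\nabla u\cdot\nabla v .
$$
It is bounded, self-adjoint and positive definite. Let $\Pi$ be its spectral
measure. Whenever $\lambda\in\R$ is fixed, we write
$$
y=a-\lambda,\qquad q=\lambda\kappa\rho,\qquad
P_\lambda=-E-\lambda L=-\dv(yG\nabla)-q,
$$
$$
p_\lambda(u,v)=\int_\Omega(yG\nabla u\cdot\nabla v-quv).
$$
Thus $p_\lambda(u,v)=((A-\lambda)u,v)_H$ for $u,v\in H$. Put
$$
S_\alpha(t)=\sum_{j\ge0}\frac{(-t^\alpha A)^j}{\Gamma(\alpha j+1)},\qquad
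T_\alpha(t)=\sum_{j\ge0}\frac{(-t^\alpha A)^j}{\Gamma(\alpha j+\alpha)} .
$$
The solutions of \eqref{eq:free} in $C(J,H)$ are the functions $S_\alpha(t)v$,
$v\in H$. For $\cS\subset L^2(\Omega)$ let
$$
\cN(\cS)=\Big\{v\in H:\ \int_\Omega bA^jv=0\ \text{ for all } b\in\cS,\ j\ge0\Big\},
\qquad \cN_\omega=\cN(L^2(\omega)).
$$
These subspaces are closed and invariant under $A$, hence under $\Pi$.

\begin{definition}
\emph{Unique continuation from $\omega$} holds if $u=0$ is the only solution of
\eqref{eq:free} in $C(J,H)$ that vanishes on $J\times\omega$.
\end{definition}

Comparing powers of $t^\alpha$, we see that this means $\cN_\omega=\{0\}$.

\begin{definition}
A number $\lambda$ is \emph{regular} if it is a critical value neither of $a$ on
$\Ob$ nor of $a|_{\partial\Omega}$. (For $n=1$ the endpoint values of $a$ count as
critical.) Put $\Sigma_\lambda=\{x\in\Ob:a(x)=\lambda\}$. For regular $\lambda$, the
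components of $\Omega\setminus\Sigma_\lambda$ are the \emph{cells} at level
$\lambda$. A cell is \emph{upper} or \emph{lower} according to the sign of $y$ on
it, and \emph{hidden} if it does not meet $\omega$. Two distinct cells are
\emph{adjacent} if their closures meet.
\end{definition}

\begin{remark}\label{rem:geo}
By Sard's theorem the regular values form an open set of full measure. Let
$\lambda$ be regular and $\Sigma_\lambda\ne\emptyset$. A partition of unity gives a
smooth vector field $X$ on $\Ob$, tangent to $\partial\Omega$, with $Xa=1$ near
$\Sigma_\lambda$. Its flow $\Phi_s$ has the following properties.
\begin{itemize}
\item[(i)] For small $d$, the map $(y,x')\mapsto\Phi_y(x')$ identifies
$[-d,d]\times\Sigma_\lambda$ with the collar $\{|y|\le d\}$. Hence there are
finitely many cells and they are Lipschitz domains. Each component of
$\Sigma_\lambda$ borders one upper and one lower cell, and closures of cells meet
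only along such components.
\item[(ii)] For small $|s|$ we have $y\circ\Phi_s-s=\gamma_sy$, where $\gamma_s>0$
is smooth in $(s,x)$ and $\gamma_0=1$. Hence the cells at level $\lambda+s$ are the
sets $\Phi_s(C)$, with $C$ a cell at level $\lambda$. As $s$ increases, upper cells
shrink and lower cells grow. In particular, $C\cap\{|y|>\delta\}$ is connected for
small $\delta>0$.
\end{itemize}
\end{remark}

For a cell $C$, let $W(C)$ be the Hilbert space of all $r\in H^1_{\rm loc}(C)$ with
$\|r\|_W^2=\int_C(|y||\nabla r|^2+r^2)<\infty$ and with zero trace on
$\partial C\setminus\Sigma_\lambda$. For a union $U$ of cells, $W(U)$ is the direct
sum of these spaces, and $W_\lambda=W(\Omega\setminus\Sigma_\lambda)$. We extend
$p_\lambda$ to $W_\lambda$ by taking gradients cell by cell.

\begin{definition}
A cell $C$ at level $\lambda$ is \emph{resonant} if the equation $P_\lambda r=0$ in
$C$ has a nonzero solution $r\in H^1(C)$ that vanishes on
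$\partial C\setminus\Sigma_\lambda$. No condition is imposed on $\Sigma_\lambda$.
\end{definition}

\begin{lemma}[{See \cite[Section 17.2]{Hor}}]\label{lem:suc}
Consider a homogeneous linear second order elliptic equation on a connected open
set, with real locally Lipschitz leading coefficients and locally bounded lower
order coefficients. An $H^2_{\rm loc}$ solution that vanishes to infinite order at
one point vanishes identically.
\end{lemma}

Part (b) of the next lemma is of the type proved in \cite{BG}. We give a direct
proof, since our cells may have corners.

\begin{lemma}\label{lem:deg}
Let $C$ be a cell at a regular level.
\begin{itemize}
\item[(a)] $C_c^\infty(C)$ is dense in $W(C)$, and $W(C)$ embeds compactly in $L^2(C)$.
\item[(b)] If $r\in W(C)$ and $\dv(yG\nabla r)\in L^2(C)$, then $r\in H^1(C)$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $\Sigma_\lambda\neq\emptyset$ and, by symmetry, $y>0$ on $C$.

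(a) Bounded functions are dense, by truncation. Let $\chi_\varepsilon$ equal $0$
for $y<\varepsilon^2$, equal $1$ for $y>\varepsilon$, and be linear in $\log y$ in
between. Then $\int_Cy|\nabla\chi_\varepsilon|^2\le K/|\log\varepsilon|$. So for
bounded $r\in W(C)$ the functions $\chi_\varepsilon r\in H^1_0(C)$ converge to $r$.
Next, the Cauchy--Schwarz inequality in the collar gives
$\int r(y,x')^2dx'\le K(1+|\log y|)\|r\|_W^2$. Together with Rellich's theorem on
$\{y>\varepsilon\}$, this proves compactness.

(b) After multiplying by a cutoff in $y$, we may assume that $r$ is supported in
$\{y\le d/2\}$, while $F=-\dv(yG\nabla r)$ is still in $L^2(C)$. In collar
coordinates write $G\nabla r\cdot\nabla r\,dx=Q_y(dr)\,dy\,dx'$, where $Q_y$ is a
positive definite quadratic form depending smoothly on $(y,x')$. For small $\tau>0$
put
$$
r_\tau(y,x')=r(y+\tau,x'),\qquad D_\tau=\iint\min(y/\tau,1)\,|dr|^2\,dy\,dx'<\infty .
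$$
Since $r_\tau\in W(C)$, part (a) allows us to test the equation with $r-r_\tau$. By
convexity of $Q_y$,
\begin{align*}
2\int_CF(r-r_\tau)&\ge\iint y\,[Q_y(dr)-Q_y(dr_\tau)]
=\iint[\,yQ_y-(y-\tau)_+Q_{y-\tau}](dr)\\
&\ge c\tau D_\tau-K\tau\|r\|_W^2 .
\end{align*}
Also $|r-r_\tau|^2\le\tau\int_y^{y+\tau}|\partial_sr(s,x')|^2ds$, so
$\|r-r_\tau\|_2^2\le K\tau^2D_\tau$. Hence
$cD_\tau\le K\|r\|_W^2+K\|F\|_2D_\tau^{1/2}$, and $D_\tau$ stays bounded as
$\tau\to0$. Monotone convergence gives $\nabla r\in L^2(C)$.
\end{proof}


\section{Main results}\label{sec:3}

We use one further assumption. It holds for all $a$ in an open dense set of
positive smooth functions.
\begin{itemize}
\item[($H_2$)] Either $a$ is constant, or $a$ has finitely many critical points in
$\Ob$ and $a|_{\partial\Omega}$ has finitely many critical values.
\end{itemize}

\begin{theorem}\label{thm:uc}
Assume ($H_1$)--($H_2$), and let $0<\alpha\le1$ and $T>0$. Unique continuation from
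$\omega$ holds if and only if
\begin{itemize}
\item[($C_1$)] for almost every regular $\lambda$, no two adjacent cells are both hidden, and
\item[($C_2$)] for almost every regular $\lambda$, no hidden cell is resonant.
\end{itemize}
Both conditions are necessary also without ($H_2$).
\end{theorem}

Necessity will follow from Lemmas~\ref{lem:modes} and \ref{lem:packet}, and
sufficiency from Lemmas~\ref{lem:eig}--\ref{lem:key}.

Fix $\zeta_1,\dots,\zeta_m\in C_c^\infty(\Omega)$, $m\ge0$. A \emph{mode} at a
regular level $\lambda$ is a solution of $P_\lambda e=0$ in $\mathcal D'(\Omega)$
of the form
\begin{equation}\label{eq:mode}
e=\sum_{i=1}^m\beta_i\zeta_i\log|a-\lambda|+r,
\end{equation}
where $\beta\in\R^m$, $r\in W_\lambda$, and $r$ is of class $H^1$ on each cell.

\begin{lemma}\label{lem:modes}
Let $\lambda$ be regular.
\begin{itemize}
\item[(a)] If $C$ is resonant, there is a nonzero mode with $m=0$ that vanishes outside $C$.
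\item[(b)] Let $U$ be a union of cells. Suppose that $\zeta_1,\dots,\zeta_m$ vanish
on the other cells and have linearly independent restrictions to $\Sigma_\lambda$.
Then the modes that vanish outside $U$ form a space of dimension at least $m$.
\end{itemize}
\end{lemma}

\begin{proof}
If $r$ is $H^1$ on each cell and $\varphi\in C_c^\infty(\Omega)$, then Green's
formula gives $\int rP_\lambda\varphi=p_\lambda(r,\varphi)$, because $y=0$ on
$\Sigma_\lambda$. With Lemma~\ref{lem:deg}(a), this proves (a).

For (b), integrate by parts on $\{|y|>\varepsilon\}$ and let $\varepsilon\to0$.
This gives, in $\mathcal D'(\Omega)$,
$$
F_i:=P_\lambda(\zeta_i\log|y|)
=-\dv\big(\zeta_iG\nabla a+y\log|y|\,G\nabla\zeta_i\big)-q\zeta_i\log|y|\in L^2(\Omega).
$$
On each $W(C)$ the form $p_\lambda$ is, up to sign, coercive plus compact. Therefore
\begin{equation}\label{eq:fred}
\R^m\times W(U)\to W(U)',\qquad
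(\beta,r)\mapsto p_\lambda(r,\cdot)+\sum_i\beta_iF_i
\end{equation}
is a Fredholm operator of index $m$. By Lemma~\ref{lem:deg}(b), each element of its
kernel defines a mode. If this mode is zero, then $\sum\beta_i\zeta_i\log|y|$ is
$H^1$ on each cell. This forces $\sum\beta_i\zeta_i=0$ on $\Sigma_\lambda$, so
$\beta=0$ and $r=0$.
\end{proof}

Modes need not belong to $H$, but suitable averages over $\lambda$ do.

\begin{lemma}\label{lem:packet}
Let $\cS\subset L^2(\Omega)$ and let $I$ be a compact interval of regular values.
Suppose that the set of $\lambda\in I$ at which there is a nonzero mode orthogonal
to $\cS$ is not a null set. Then $\cN(\cS)\ne\{0\}$.
\end{lemma}

\begin{proof}
For $M\in\mathbb N$, let $\mathcal Z_M$ be the set of
$(\lambda,\beta,r)\in I\times\R^m\times L^2(\Omega)$ such that $|\beta|\le M$,
\begin{equation}\label{eq:bv}
\Big|\int_\Omega r\dv\Psi\Big|\le M\big(\|\Psi\|_2+\|\Psi\|_{L^2(\Sigma_\lambda)}\big)
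\quad\text{for all }\Psi\in C_c^\infty(\R^n,\R^n),
\end{equation}
and the function $e$ in \eqref{eq:mode} satisfies $\|e\|_2=1$, $e\perp\cS$ and
$P_\lambda e=0$. This set is closed, since $\log|a-\lambda|\in L^2(\Omega)$ and
$\|\Psi\|_{L^2(\Sigma_\lambda)}$ depend continuously on $\lambda\in I$. By Green's
formula and the trace theorem, each normalized mode comes from some
$\mathcal Z_M$.

The projection $Z_M$ of $\mathcal Z_M$ on $I$ is an analytic set, hence Lebesgue
measurable, and it has positive measure for some $M$. The Jankov--von Neumann
theorem \cite[Theorem 18.1]{Kec} gives a Lebesgue measurable map
$\lambda\mapsto(\beta(\lambda),r_\lambda)$ on $Z_M$ with graph in $\mathcal Z_M$.
Let $e_\lambda$ be the corresponding functions, and put
$$
u_\chi=\int_{Z_M}\chi(\lambda)e_\lambda\,d\lambda\in L^2(\Omega),
\qquad\chi\in L^\infty(Z_M).
$$
Since $\|e_\lambda\|_2=1$, we can choose $\chi$ with $u_\chi\ne0$.

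We claim that $u_\chi\in H$ for every $\chi$. The logarithmic terms contribute
$\sum\zeta_i\,(\ell_i\circ a)$, where $\ell_i=\log|\cdot|*(\chi\beta_i)$. The
function $\ell_i$ is smooth outside $I$, and $\ell_i'$ is a multiple of the Hilbert
transform of $\chi\beta_i$, so $\ell_i'\in L^2(\R)$. All values near $I$ are
regular, hence $\ell_i\circ a\in H^1(\Omega)$. For $R=\int\chi r_\lambda\,d\lambda$,
inequality \eqref{eq:bv} and the coarea formula give
$|\int_\Omega R\dv\Psi|\le K\|\Psi\|_2$. So the extension of $R$ by zero lies in
$H^1(\R^n)$, that is, $R\in H$. This proves the claim.

Integrating $-Ee_\lambda=\lambda Le_\lambda$ gives $Au_\chi=u_{\lambda\chi}$. Hence
$A^ju_\chi=u_{\lambda^j\chi}\perp\cS$ for all $j$.
\end{proof}

\begin{lemma}\label{lem:eig}
Assume ($H_2$). If $v\in H$, $Av=\lambda v$, and $v$ vanishes on a nonempty open
set, then $v=0$. If $n=1$, all eigenvalues of $A$ are simple.
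\end{lemma}

\begin{proof}
We may assume $\lambda>0$, so that $q>0$. If $a\equiv\lambda$, the equation
$P_\lambda v=0$ reads $qv=0$. If $\Sigma_\lambda=\emptyset$, the equation is
elliptic, and both claims follow from Lemma~\ref{lem:suc} and uniqueness for
ordinary differential equations. We now exclude these two cases.

\emph{The case $n=1$.} The flux $F=yGv'$ satisfies $F'=-qv$, so it is continuous.
It vanishes on $\Sigma_\lambda$ because $v'\in L^2$. Thus $Fv$ vanishes at both
ends of each component of $\{y<0\}$. It follows that $\int(yGv'^2-qv^2)=0$ over this
component, so $v=0$ there.

Now let $x_0\in\Sigma_\lambda$ and $v(x_0)=0$, and suppose that $a$ increases on
$(x_0,x_1)$. On this interval, Sonin's function $V=v^2+F^2/(qyG)$ satisfies
$$
V'=-\frac{F^2}{qyG}\,\big(\log(qyG)\big)'\le KV .
$$
Moreover $F^2/(qyG)\le K(x-x_0)v'^2$ and $v'\in L^2$, so
$\liminf_{x\downarrow x_0}V(x)=0$. Hence $V=0$. The left side of $x_0$ is treated
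in the same way. By ($H_2$), $a$ is strictly monotone on each side of $x_0$ near
this point. So $v(x_0)=0$ implies that $v$ vanishes near $x_0$.

Outside $\Sigma_\lambda$ the equation is regular. Thus the interior of $\{v=0\}$ is
closed in $\Omega$, which proves the first claim. It also follows that
$v\mapsto v(x_0)$ is injective on the eigenspace.

\emph{The case $n\ge2$.} The set $\{x\in\Omega:\nabla a(x)\ne0\}$ is connected and
has finite complement in $\Omega$. By Lemma~\ref{lem:suc}, it suffices to prove the
following: if $x_0\in\Sigma_\lambda$ belongs to this set and $v$ vanishes near
$x_0$ on one side of $\Sigma_\lambda$, then it vanishes on the other side too. Note
that $v$ then has zero trace on $\Sigma_\lambda$ near $x_0$.

Take normal coordinates $(x',s)$ to $\Sigma_\lambda$ for the metric $G^{-1}$, with
$s>0$ on the other side. Then $y/s$ is smooth and does not vanish. Division of the
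equation by $y$ gives
$$
v_{ss}+s^{-1}v_s+b_1v_s+\mathcal T_1v+s^{-1}b_0v=0 .
$$
Here $b_0,b_1$ are smooth, and $\mathcal T_1$ is a second order elliptic operator
in $x'$ with coefficients smooth in $(x',s)$. The substitution
$v=e^{-sb_0(x',0)}w$ removes the singular potential:
\begin{equation}\label{eq:w}
w_{ss}+s^{-1}w_s+bw_s+\mathcal Tw=0,
\end{equation}
with $b$ and $\mathcal T$ of the same kind.

For small $z\in\R^2$ put $\tilde w(x',z)=w(x',|z|)$. The axis $\{z=0\}$ has
codimension two, hence zero $H^1$ capacity. So $\tilde w$ is an $H^1$ weak solution,
also across the axis, of
$$
\Delta_z\tilde w+b\,\frac{z}{|z|}\cdot\nabla_z\tilde w+\mathcal T\tilde w=0 .
$$
This elliptic equation has Lipschitz leading coefficients and bounded lower order
coefficients, and all their $x'$-derivatives have the same regularity. Interior
estimates and difference quotients in $x'$ \cite[Chapters 8 and 9]{GT} give
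$\partial_{x'}^\gamma\tilde w\in W^{2,p}_{\rm loc}$ for all $\gamma$ and all
$p<\infty$. In particular these functions are $C^1$, and they vanish on the axis.
Thus the estimates
\begin{equation}\label{eq:flat}
\partial_{x'}^\gamma w=O(s^j),\qquad\partial_s\partial_{x'}^\gamma w=O(s^{j-1})
\qquad\text{for all }\gamma
\end{equation}
hold for $j=1$, locally uniformly in $x'$. If they hold for some $j$, then
\eqref{eq:w} gives $\partial_s(s\,\partial_s\partial^\gamma_{x'}w)=O(s^j)$, and two
integrations from $s=0$ give \eqref{eq:flat} for $j+1$. So $\tilde w$ vanishes to
infinite order on the axis, and $\tilde w=0$ by Lemma~\ref{lem:suc}.
\end{proof}

\begin{lemma}\label{lem:prop}
Let $I$ be a compact interval and $v\in\Pi(I)\cN_\omega$. Then $v$ vanishes on each
component $D$ of $\Omega\setminus a^{-1}(I)$ that meets $\omega$.
\end{lemma}

\begin{proof}
We use an expansion in generalized eigenfunctions, as in \cite{Ber}. The measure
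$\mu=\|\Pi(\cdot)v\|_H^2$ is supported in $I$. For $\varphi\in L^2(\Omega)$, the
measure $\int_\Omega\varphi\,\Pi(\cdot)v=(\Pi(\cdot)v,L^{-1}\varphi)_H$ has a
density $g_\varphi$ with respect to $\mu$, and
$\|g_\varphi\|_{L^2(\mu)}\le\|L^{-1}\varphi\|_H\le K\|\varphi\|_2$.

For an integer $l>n/2$, the embedding $H^l_0(\Omega)\subset L^2(\Omega)$ is
Hilbert--Schmidt. Hence there are $e_\lambda\in H^{-l}(\Omega)$ with
$g_\varphi(\lambda)=\langle e_\lambda,\varphi\rangle$ $\mu$-a.e., for each
$\varphi\in H^l_0(\Omega)$. We have $g_{-E\varphi}=\lambda g_{L\varphi}$ for
$\varphi\in C_c^\infty(\Omega)$, and $g_\varphi=0$ for
$\varphi\in C_c^\infty(\omega)$. Using countable dense families of test functions,
we obtain $P_\lambda e_\lambda=0$ and $e_\lambda|_\omega=0$ for $\mu$-a.e.\
$\lambda$. For $\lambda\in I$ the operator $P_\lambda$ is elliptic in $D$, so
$e_\lambda$ is smooth there and vanishes by Lemma~\ref{lem:suc}. Therefore
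$\int\varphi v=\int\langle e_\lambda,\varphi\rangle\,d\mu=0$ for all
$\varphi\in C_c^\infty(D)$.
\end{proof}

For $\lambda\in\R$ define, with the convention $\sup\emptyset=0$,
$$
\eta(\lambda)=\limsup_{\delta\to0}\ \sup\Big\{\frac{\|v\|_2}{\delta^{1/2}\|v\|_H}:\
0\ne v\in\Pi([\lambda-\delta,\lambda+\delta])\cN_\omega\Big\}.
$$
Quotients of this kind come from Kato's theory of smooth operators \cite{Kato}.

\begin{lemma}\label{lem:key}
Assume ($H_2$). Let $\lambda$ be a regular level at which no two adjacent cells are
both hidden. Then $\eta(\lambda)<\infty$. If in addition no hidden cell is resonant,
then $\eta(\lambda)=0$.
\end{lemma}

\begin{proof}
Suppose that $\eta(\lambda)>0$. Then there are $\delta_j\to0$ and
$v_j\in\Pi([\lambda-\delta_j,\lambda+\delta_j])\cN_\omega$ such that $\|v_j\|_2=1$
and $\varepsilon_j=\delta_j^{1/2}\|v_j\|_H$ is bounded. If $\eta(\lambda)=\infty$,
we choose them with $\varepsilon_j\to0$. Since
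$\|(A-\lambda)v_j\|_H\le\delta_j\|v_j\|_H$,
\begin{equation}\label{eq:quasi}
|p_\lambda(v_j,\varphi)|\le\delta_j^{1/2}\varepsilon_j\|\varphi\|_H,
\qquad\varphi\in H .
\end{equation}

\emph{Step 1: some hidden cell is resonant.} By Lemma~\ref{lem:prop} and
Remark~\ref{rem:geo}(ii), for large $j$ the function $v_j$ vanishes outside the
union of the hidden cells and $\{|y|\le\delta_j\}$. By hypothesis, the closures of
the hidden cells are disjoint. So there is $\theta\in C^\infty(\Ob)$, $|\theta|\le1$,
which equals $1$ near the closure of each hidden upper cell, $-1$ near the closure
of each hidden lower cell, and $0$ near the remaining components of
$\Sigma_\lambda$. For large $j$ we have $\nabla\theta=0$ and
$\theta y\ge|y|-2\delta_j$ on the support of $v_j$. Taking $\varphi=\theta v_j$ in
\eqref{eq:quasi}, we get
$$
\int_\Omega|y|\,G\nabla v_j\cdot\nabla v_j\le K+3\varepsilon_j^2 .
$$
By Lemma~\ref{lem:deg}(a), a subsequence converges to some $r$, weakly in
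$W_\lambda$ and strongly in $L^2(\Omega)$. Then $\|r\|_2=1$, and $r=0$ on every cell
that meets $\omega$. By \eqref{eq:quasi} and Lemma~\ref{lem:deg}(a),
\begin{equation}\label{eq:r}
p_\lambda(r,\varphi)=0\qquad\text{for all }\varphi\in W_\lambda .
\end{equation}
By Lemma~\ref{lem:deg}(b), $r$ is $H^1$ on each cell. So some hidden cell is
resonant. This proves the second assertion.

\emph{Step 2: $\varepsilon_j\to0$ is impossible.} Assume that $\varepsilon_j\to0$.
We show that $r$ has no jump across $\Sigma_\lambda$. Let $g\in C_c^\infty(\Omega)$
and $\varphi_j=g\log(|y|+\delta_j)$. Then $\varphi_j\in H$ and
$\|\varphi_j\|_H\le K\delta_j^{-1/2}$. If $w\in W_\lambda$ is $H^1$ on each cell, then
\begin{equation}\label{eq:log}
p_\lambda(w,\varphi_j)=\int g\,G\nabla w\cdot\nabla a
-\int\frac{\delta_j}{|y|+\delta_j}\,g\,G\nabla w\cdot\nabla a+R_j(w),
\end{equation}
where the integrals are over $\Omega\setminus\Sigma_\lambda$ and
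$$
R_j(w)=\int\log(|y|+\delta_j)\,(yG\nabla w\cdot\nabla g-qwg).
$$
We apply \eqref{eq:log} to $w=v_j$ and to $w=r$. In both cases the left side tends
to zero, by \eqref{eq:quasi} and \eqref{eq:r}. The second integral is at most
$K\delta_j^{1/2}\|\nabla w\|_{L^2(\Omega\setminus\Sigma_\lambda)}$ in absolute
value, so it also tends to zero. The functionals $R_j$ converge in the norm of
$W_\lambda'$, so $R_j(v_j)$ and $R_j(r)$ have the same limit. Consequently,
$$
\int_{\Omega\setminus\Sigma_\lambda}g\,G\nabla r\cdot\nabla a
=\lim_j\int_\Omega g\,G\nabla v_j\cdot\nabla a=-\int_\Omega r\dv(g\,G\nabla a).
$$
By Green's formula, the jump $[r]$ across $\Sigma_\lambda$ satisfies
$\int_{\Sigma_\lambda}[r]\,g\,(G\nabla a\cdot\nabla a)/|\nabla a|=0$ for all $g$.
Hence $[r]=0$ and $r\in H$. Now \eqref{eq:r} says that $Ar=\lambda r$. Since $r=0$
on $\omega$ and $\|r\|_2=1$, this contradicts Lemma~\ref{lem:eig}.
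\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uc}]
By Remark~\ref{rem:geo}(ii), near a regular value the levels at which a given pair
of adjacent cells is hidden form an interval. If ($C_1$) holds, each such interval
has at most one point, so only countably many levels have two adjacent hidden
cells. If ($C_1$) fails, one such interval has an interior point $\lambda_0$.

\emph{Necessity.} In the latter case, take a component of $\Sigma_{\lambda_0}$
between the two cells. Choose $\zeta_1\in C_c^\infty(\Omega)$ supported in its
collar and equal to $1$ near one of its points. For all $\lambda$ near $\lambda_0$,
Lemma~\ref{lem:modes}(b) with $m=1$ gives a nonzero mode that vanishes outside the
two cells, hence on $\omega$. By Lemma~\ref{lem:packet}, $\cN_\omega\ne\{0\}$. If
($C_2$) fails, Lemmas~\ref{lem:modes}(a) and \ref{lem:packet} give the same
conclusion. We have not used ($H_2$).

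\emph{Sufficiency.} Assume ($C_1$) and ($C_2$). By ($H_2$) and Lemma~\ref{lem:key},
$\eta<\infty$ outside a countable set, and $\eta=0$ outside a Borel set $Z$ of
Lebesgue measure zero. Let $v\in\cN_\omega$ and consider the measures
$$
\mu=\|\Pi(\cdot)v\|_H^2,\qquad\nu=\int_\Omega v\,\Pi(\cdot)v,\qquad
\sigma=\mu+d\lambda .
$$
Then $\nu\ll\sigma$. By Lemma~\ref{lem:eig}, $\mu$ has no atoms, so $\eta<\infty$
$\sigma$-a.e. At such a point $\lambda$, with
$I_\delta=[\lambda-\delta,\lambda+\delta]$,
$$
\frac{|\nu(I_\delta)|}{\sigma(I_\delta)}
\le\|v\|_2\,(\eta(\lambda)+o(1))\,\frac{\delta^{1/2}\mu(I_\delta)^{1/2}}{\sigma(I_\delta)}
\le\|v\|_2\,(\eta(\lambda)+o(1))\Big(\frac{\delta}{\sigma(I_\delta)}\Big)^{1/2}.
$$
For $\lambda\notin Z$ the right side tends to zero, because $\eta(\lambda)=0$. For
$\sigma$-a.e.\ $\lambda\in Z$ it also tends to zero: the density of Lebesgue measure
with respect to $\sigma$ vanishes there, so $\delta/\sigma(I_\delta)\to0$ by the
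differentiation theorem for Radon measures. The same theorem now gives
$d\nu/d\sigma=0$. Thus $\|v\|_2^2=\nu(\R)=0$.
\end{proof}

\begin{theorem}\label{thm:kappa}
Assume ($H_1$). A hidden lower cell is never resonant. Moreover, there is an at most
countable set $\mathcal E\subset(0,\infty)$, depending only on $\Omega,a,G,\rho$,
such that ($C_2$) holds for every $\omega$ whenever $\kappa\notin\mathcal E$. For
such $\kappa$, under ($H_2$), unique continuation from $\omega$ is equivalent to
($C_1$).
\end{theorem}

\begin{proof}
Hidden cells exist only if $\Sigma_\lambda\ne\emptyset$, and then $\lambda>0$. At
such a level $p_\lambda$ is negative definite on each lower cell, which therefore is
not resonant, by Lemma~\ref{lem:deg}(a).

For an upper cell $C$, let $\mu_1(C)\le\mu_2(C)\le\cdots$ be the eigenvalues of the
form $\int_CyG\nabla r\cdot\nabla r$ on $W(C)$ relative to $\int_C\rho r^2$. They do
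not depend on $\kappa$. By Lemma~\ref{lem:deg}, $C$ is resonant exactly when
$\kappa=\mu_j(C)/\lambda$ for some $j$. By Remark~\ref{rem:geo}(ii) and the min--max
principle, each function $s\mapsto\mu_j(\Phi_s(C))/(\lambda+s)$ is continuous for
small $|s|$. A continuous function takes at most countably many values on sets of
positive measure. Cover the regular levels by countably many such neighborhoods,
and let $\mathcal E$ collect these positive values for all neighborhoods, all $C$
and all $j$.
\end{proof}

\begin{remark}\label{rem:smooth}
If $n=1$ and ($C_1$) fails, then $\cN_\omega$ contains a nonzero function in
$C^\infty(\Ob)$. Indeed, pull back by $\Phi_s$ the operators \eqref{eq:fred} used
above at the levels $\lambda_0+s$. By Remark~\ref{rem:geo}(ii) they form a smooth
family of Fredholm operators of index one. On an interval where the kernel has
minimal dimension, it has a smooth nonvanishing section. This gives modes
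$\tilde e_s\circ\Phi_{-s}$ with $s\mapsto\tilde e_s\in L^2(\Omega)$ smooth. For
$\chi\in C_c^\infty$ supported in that interval,
$$
u_\chi=\int\chi(s)\,\tilde e_s\circ\Phi_{-s}\,ds\quad\text{satisfies}\quad
X^ju_\chi=\int\big(\partial_s^j(\chi\tilde e_s)\big)\circ\Phi_{-s}\,ds\in L^2(\Omega).
$$
So $u_\chi$ is smooth in the collar. Elsewhere the modes solve a regular ordinary
differential equation with Dirichlet conditions. Hence $u_\chi\in C^\infty(\Ob)\cap H$,
and we conclude as in Lemma~\ref{lem:packet}.
\end{remark}


\section{Optimal multi-integral controls}\label{sec:4}

Let $\cB_j:Y_j\to L^2(\Omega)$ be bounded operators on Hilbert spaces, and let
$\fu_j\in L^2(J,Y_j)$. Write $\fu=(\fu_1,\dots,\fu_k)$ and $\cB\fu=\sum\cB_j\fu_j$.
We assume:
\begin{itemize}
\item[($F_1$)] $f:J\times H\to L^2(\Omega)$ is continuous and bounded.
\item[($F_2$)] $u_0\in H$, and $h:C(J,H)\to H$ is continuous with relatively compact range.
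\end{itemize}
For example, $f$ may be given by a bounded continuous function of $(t,x,u,\nabla u)$.

\begin{definition}
A pair $(u,\fu)$ is \emph{admissible} if $u\in C(J,H)$ is a mild solution of
\eqref{eq:sys}--\eqref{eq:nonloc}, that is, $u=\Theta u+\Upsilon\fu$, where
\begin{align*}
(\Theta u)(t)&=S_\alpha(t)[u_0+h(u)]+\int_0^t(t-s)^{\alpha-1}T_\alpha(t-s)L^{-1}f(s,u(s))\,ds,\\
(\Upsilon\fu)(t)&=\int_0^t(t-s)^{\alpha-1}T_\alpha(t-s)L^{-1}\int_0^s\cB\fu(\tau)\,d\tau\,ds .
\end{align*}
The system is \emph{approximately controllable} if the final states $u(T)$ of
admissible pairs are dense in $H$.
\end{definition}

For a target $u_1\in H$ and a tolerance $\varepsilon>0$, consider the Lagrange problem
\begin{equation}\label{LP}\tag{$LP$}
\left\{
\begin{array}{l}
\text{minimize }\displaystyle\int_0^T\Big(\|u(t)\|_2^2+\sum_{j=1}^k\|\fu_j(t)\|_{Y_j}^2\Big)dt\\[2mm]
\text{over admissible pairs with }\|u(T)-u_1\|_H\le\varepsilon .
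\end{array}\right.
\end{equation}

\begin{lemma}\label{lem:red}
Assume ($F_1$)--($F_2$), and let $\cS$ be the range of $\cB$. The following are
equivalent: the system is approximately controllable; \eqref{LP} has an optimal pair
for all $u_1$ and $\varepsilon$; $\cN(\cS)=\{0\}$.
\end{lemma}

\begin{proof}
Convolution with $t^{\alpha-1}T_\alpha(t)L^{-1}$ equals
$\sum_j(-A)^jL^{-1}I^{\alpha j+\alpha}$. By the Arzel\`a--Ascoli theorem, this is a
norm convergent series of compact operators from $L^\infty(J,L^2(\Omega))$ to
$C(J,H)$. Hence $\Upsilon$ is compact, and $\Theta$ is continuous with relatively
compact range. For $v\in H$,
$$
((\Upsilon\fu)(T),v)_H=\int_0^T\sum_{j\ge0}
\frac{(-1)^j(T-s)^{\alpha j+\alpha}}{\Gamma(\alpha j+\alpha+1)}
\Big(\int_\Omega\cB\fu(s)\,A^jv\Big)ds .
$$
So $\cN(\cS)$ is the orthogonal complement of the set of all $(\Upsilon\fu)(T)$. If
$0\ne v\in\cN(\cS)$, then $(u(T),v)_H=((\Theta u)(T),v)_H$ is bounded over all
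admissible pairs, and the system is not approximately controllable.

Let $\cN(\cS)=\{0\}$. Cover the compact closure of $\{(\Theta u)(T):u\in C(J,H)\}$ by
finitely many balls with centers $z_i$ and radius $\varepsilon/2$, and take a
subordinate continuous partition of unity $\psi_i$. Choose controls $\fu^i$ with
$\|z_i+(\Upsilon\fu^i)(T)-u_1\|_H<\varepsilon/2$. By Schauder's theorem, the map
$$
u\mapsto\Theta u+\Upsilon\sum_i\psi_i\big((\Theta u)(T)\big)\fu^i
$$
has a fixed point. It gives an admissible pair with $\|u(T)-u_1\|_H<\varepsilon$.

Finally, \eqref{LP} has an optimal pair whenever it has a feasible one. Indeed,
along a subsequence of a minimizing sequence $(u^l,\fu^l)$, the controls converge
weakly, while $\Theta u^l$ and $\Upsilon\fu^l$ converge in $C(J,H)$. The limit pair
is feasible, and it is optimal by weak lower semicontinuity of the norm.
\end{proof}

\begin{remark}
The only property of $\Theta$ that we used is that it is continuous with relatively
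compact range. For $\alpha<1$ this remains true with the fractional nonlocal term of
\cite{DT}, in which $u_0+h(u)$ is replaced by
$M^{-1}[v_0+I^{1-\alpha}(u_0+h(u(\cdot)))(t)]$, provided that $v_0\in H$, $M^{-1}$
is compact on $H$, and $h:H\to H$ is bounded and continuous.
\end{remark}

\begin{theorem}\label{thm:control}
Assume ($H_1$)--($H_2$) and ($F_1$)--($F_2$). Let $\cB_j$ be multiplication in
$L^2(\Omega)$ by the indicator function of an open set $\omega_j$, and let
$\omega=\omega_1\cup\dots\cup\omega_k$. The following are equivalent.
\begin{itemize}
\item[(a)] System \eqref{eq:sys}--\eqref{eq:nonloc} is approximately controllable in $H$.
\item[(b)] Problem \eqref{LP} has an optimal pair for every $u_1\in H$ and $\varepsilon>0$.
\item[(c)] Conditions ($C_1$) and ($C_2$) hold.
\end{itemize}
If $\kappa\notin\mathcal E$, they are equivalent to ($C_1$) alone.
\end{theorem}

\begin{proof}
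Here $\cN(\cS)=\cN_\omega$. Apply Lemma~\ref{lem:red} and Theorems~\ref{thm:uc} and
\ref{thm:kappa}.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:control}, the following hold.
\begin{itemize}
\item[(a)] If $\overline\omega$ contains all local maximum points of $a$ on $\Ob$,
then the system is approximately controllable, for every $\kappa>0$.
\item[(b)] Let $\kappa\notin\mathcal E$. The system is approximately controllable
from every $\omega$ if and only if $\Omega\cap\{a>\lambda\}$ and
$\Omega\cap\{a<\lambda\}$ are connected or empty for every regular $\lambda$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The maximum of $a$ on the closure of an upper cell is a local maximum on $\Ob$,
and all nearby points of $\Omega$ lie in that cell. So only lower cells can be
hidden. They are not adjacent to each other, and they are not resonant.

(b) If each regular level has at most two cells, then ($C_1$) holds for every
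$\omega$. Otherwise take two adjacent cells and a ball $\omega$ compactly contained
in a third one. The two cells remain hidden at nearby levels, so ($C_1$) fails.
\end{proof}

We now turn to scalar controls, that is, $Y_j=\R$ and $\cB_j\fu_j=\fu_jb_j$ with
fixed profiles $b_j\in L^2(\Omega)$. No restriction is placed on their supports.

\begin{theorem}\label{thm:number}
Assume ($H_1$) and ($F_1$)--($F_2$), and let $a$ be nonconstant.
\begin{itemize}
\item[(a)] If $n\ge2$, no finite family $b_1,\dots,b_k$ makes the system
approximately controllable in $H$.
\item[(b)] If $n=1$ and ($H_2$) holds, such a family exists if and only if
$$
k\ge m(a):=\max\{\#\Sigma_\lambda:\lambda\text{ regular}\}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:red}, we must decide whether $\cN=\cN(\{b_1,\dots,b_k\})$ is zero.
Suppose that a regular level set $\Sigma_{\lambda_0}$ contains $k+1$ points of
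$\Omega$. Choose $\zeta_1,\dots,\zeta_{k+1}$ with disjoint supports, each equal to
$1$ near one of these points. For $\lambda$ near $\lambda_0$,
Lemma~\ref{lem:modes}(b) gives $k+1$ independent modes, so some nonzero mode is
orthogonal to all $b_j$. By Lemma~\ref{lem:packet}, $\cN\ne\{0\}$. This proves (a)
and the necessity in (b).

Let now $n=1$ and $k\ge m(a)$. The spectral theorem gives a finite compactly
supported measure $\mu$, Borel sets $S_1\supset S_2\supset\cdots$, and a unitary map
$\mathcal U:H\to\bigoplus_iL^2(S_i,\mu)$ that turns $A$ into multiplication by
$\lambda$. Put $d(\lambda)=\#\{i:\lambda\in S_i\}$. Since $n=1$, the operator
$L^{-1}:L^2(\Omega)\to H$ is Hilbert--Schmidt. Hence
$$
(\mathcal UL^{-1}b)_i(\lambda)=\int_\Omega b\,e_i(\lambda)
$$
with measurable maps $e_i:S_i\to L^2(\Omega)$. For $\mu$-a.e.\ $\lambda\in S_i$, the
functions $e_1(\lambda),\dots,e_i(\lambda)$ are linearly independent. Otherwise a
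measurable choice of null vectors of their Gram matrix would give a nonzero element
orthogonal to the dense range of $\mathcal UL^{-1}$. The identity
$\mathcal UA\varphi=\lambda\,\mathcal U\varphi$ shows that, for $\mu$-a.e.\
$\lambda$, these functions belong to
$$
\mathcal V_\lambda=\Big\{e\in L^2(\Omega):\int_\Omega eP_\lambda\varphi=0
\text{ for all }\varphi\in H^2(\Omega)\cap H\Big\}.
$$

We claim that $\dim\mathcal V_\lambda\le m(a)$ for regular $\lambda$. Each
$e\in\mathcal V_\lambda$ is a classical solution outside $\Sigma_\lambda$ and
vanishes on $\partial\Omega$. Its flux $F=yGe'$ lies in $H^1(\Omega)$, since
$F'=-qe$. If $\Sigma_\lambda=\emptyset$, then $\dim\mathcal V_\lambda\le1$. Otherwise,
the restriction of $e$ to an upper cell lies in a space whose dimension is at most
the number of endpoints of that cell in $\Sigma_\lambda$. These numbers add up to
$\#\Sigma_\lambda$. If $e$ vanishes on all upper cells, then $F=0$ on
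$\Sigma_\lambda$. Hardy's inequality then gives $e'\in L^2$ on each lower cell, and
integration by parts gives $\int(yGe'^2-qe^2)=0$ there. So $e=0$, and the claim
follows.

There are finitely many nonregular values, and eigenvalues are simple by
Lemma~\ref{lem:eig}. Thus $d(\lambda)\le k$ for $\mu$-a.e.\ $\lambda$. Choose
$b_1,\dots,b_k$ independently according to a nondegenerate Gaussian measure on
$L^2(\Omega)$. For $\mu$-a.e.\ $\lambda$, the $k\times d(\lambda)$ matrix
$(\int b_je_i(\lambda))$ has rank $d(\lambda)$ almost surely. By Fubini's theorem,
some choice of the $b_j$ has this property for $\mu$-a.e.\ $\lambda$. If $v\in\cN$,
then for each $j$ the function $\sum_i(\mathcal Uv)_i(\lambda)\int b_je_i(\lambda)$
lies in $L^1(\mu)$ and has all moments equal to zero, so it vanishes. Hence
$\mathcal Uv=0$.
\end{proof}


\section{Two examples}\label{sec:5}

First let $\Omega=(0,\pi)$, $m\in\mathbb N$ and $0\le\varepsilon<1$, and consider
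\begin{equation}\label{eq:ex1}
\frac{\partial^\alpha}{\partial t^\alpha}\big[\kappa u-u_{xx}\big]
=\big((1+\varepsilon\cos mx)\,u_x\big)_x+\int_0^t\cB\fu(s)\,ds,
\qquad u(t,0)=u(t,\pi)=0 .
\end{equation}
For $\varepsilon=0$ and $\kappa=1$ these are the operators of
\cite[Section 5]{DT}, up to the sign of $E$, which does not affect $\cN(\cS)$. For
$\varepsilon=0$ the system is approximately controllable from every $\omega$. One
scalar control also suffices, with any profile whose sine coefficients are all
nonzero.

Let $\varepsilon>0$. For $|\lambda-1|<\varepsilon$, the set $\Sigma_\lambda$
consists of points $x_1<\dots<x_m$ with $x_{i+2}=x_i+2\pi/m$. As $\lambda$ varies,
$x_i$ runs through $((i-1)\pi/m,i\pi/m)$. With $x_0=0$ and $x_{m+1}=\pi$, the pairs
of adjacent cells fill the intervals $(x_{i-1},x_{i+1})$, $1\le i\le m$. So ($C_1$)
says:
\begin{quote}
every interval in $[0,\pi]\setminus\omega$ has length at most $2\pi/m$, and at most
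$\pi/m$ if it contains $0$ or $\pi$.
\end{quote}
This condition is necessary for approximate controllability from $\omega$ for every
$\kappa$, and it is sufficient for all but countably many $\kappa$. When it fails,
Remark~\ref{rem:smooth} gives a smooth $v\ne0$ in $\cN_\omega$. Then
$(u(T),v)_H=\int u(T)\,Lv$ does not depend on the control, so the reachable states
are not dense even in $L^2(0,\pi)$. By Theorem~\ref{thm:number}, the least number of
scalar controls for approximate controllability in $H$ is $m$, for every $\kappa>0$
and every $\varepsilon\in(0,1)$.

The second example shows that ($C_2$) cannot be omitted. On $\Omega=(-1,1)$ consider
\begin{equation}\label{eq:ex2}
\frac{\partial^\alpha}{\partial t^\alpha}\Big[36u-\big((1+3x^2)u_x\big)_x\Big]=u_{xx},
\qquad u(t,\pm1)=0 .
\end{equation}
This is \eqref{eq:free} with $G=1+3x^2$, $a=1/G$, $\rho=1$ and $\kappa=36$ in
\eqref{eq:LE}. Let $\omega=\{x_*<|x|<1\}$, where $0<x_*<1$. For $1/4<\lambda<1$ both
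lower cells meet $\omega$, so ($C_1$) holds. As differential expressions, $Lx=30x$
and $Lx^3=-6x$. Hence
$$
r_\lambda(x)=(1-\lambda)x-5\lambda x^3
\quad\text{satisfies}\quad-r_\lambda''=30\lambda x=\lambda Lr_\lambda .
$$
So the upper cell is hidden and resonant for all $a(x_*)<\lambda<1$. By
Theorem~\ref{thm:uc}, equation \eqref{eq:ex2} has nonzero solutions that remain
supported in $[-x_*,x_*]$ for all time. By Theorem~\ref{thm:kappa}, there are no
such solutions if $36$ is replaced by any positive constant outside a countable set.


\small

\begin{thebibliography}{99}

\bibitem{BZK}
G. I. Barenblatt, Iu. P. Zheltov and I. N. Kochina,
Basic concepts in the theory of seepage of homogeneous liquids in fissured rocks,
J. Appl. Math. Mech. {\bf 24} (1960), 1286--1303.

\bibitem{ST}
R. E. Showalter and T. W. Ting,
Pseudoparabolic partial differential equations,
SIAM J. Math. Anal. {\bf 1} (1970), 1--26.

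\bibitem{KST}
A. A. Kilbas, H. M. Srivastava and J. J. Trujillo,
{\it Theory and applications of fractional differential equations},
Elsevier, Amsterdam, 2006.

\bibitem{DT}
A. Debbouche and D. F. M. Torres,
Sobolev type fractional dynamic equations and optimal multi-integral controls
with fractional nonlocal conditions,
Fract. Calc. Appl. Anal. {\bf 18} (2015), 95--121.

\bibitem{KDB}
M. Kerboua, A. Debbouche and D. Baleanu,
Approximate controllability of Sobolev type nonlocal fractional stochastic
dynamic systems in Hilbert spaces,
Abstr. Appl. Anal. {\bf 2013}, Art. ID 262191.

\bibitem{Mah}
N. I. Mahmudov,
Approximate controllability of fractional Sobolev-type evolution equations in Banach spaces,
Abstr. Appl. Anal. {\bf 2013}, Art. ID 502839.

\bibitem{Micu}
S. Micu,
On the controllability of the linearized Benjamin--Bona--Mahony equation,
SIAM J. Control Optim. {\bf 39} (2001), 1677--1696.

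\bibitem{ZZ}
X. Zhang and E. Zuazua,
Unique continuation for the linearized Benjamin--Bona--Mahony equation
with space-dependent potential,
Math. Ann. {\bf 325} (2003), 543--582.

\bibitem{FR}
V. E. Fedorov and O. A. Ruzakova,
Controllability in dimensions one and two of Sobolev-type equations in Banach spaces,
Math. Notes {\bf 74} (2003), 583--592.

\bibitem{CS}
F. W. Chaves-Silva and D. A. Souza,
On the controllability of some equations of Sobolev--Galpern type,
{\tt arXiv:1807.04695}.

\bibitem{NTH}
B. F. Nielsen, A. Tveito and W. Hackbusch,
Preconditioning by inverting the Laplacian: an analysis of the eigenvalues,
IMA J. Numer. Anal. {\bf 29} (2009), 24--42.

\bibitem{Bar}
E. M. Barston,
Electrostatic oscillations in inhomogeneous cold plasmas,
Ann. Physics {\bf 29} (1964), 282--303.

\bibitem{KP}
M. Kachanovska and \'E. Peillon,
Limiting absorption principle for a hybrid resonance in a two-dimensional cold plasma,
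{\tt arXiv:2510.15153}.

\bibitem{BG}
M. S. Baouendi and C. Goulaouic,
R\'egularit\'e et th\'eorie spectrale pour une classe d'op\'erateurs
elliptiques d\'eg\'en\'er\'es,
Arch. Rational Mech. Anal. {\bf 34} (1969), 361--379.

\bibitem{Tri}
R. Triggiani,
Controllability and observability in Banach space with bounded operators,
SIAM J. Control {\bf 13} (1975), 462--491.

\bibitem{Fat}
H. O. Fattorini,
On complete controllability of linear systems,
J. Differential Equations {\bf 3} (1967), 391--402.

\bibitem{Sei}
T. I. Seidman,
Invariance of the reachable set under nonlinear perturbations,
SIAM J. Control Optim. {\bf 25} (1987), 1173--1191.

\bibitem{Hor}
L. H\"ormander,
{\it The analysis of linear partial differential operators III},
Springer, Berlin, 1985.

\bibitem{Kec}
A. S. Kechris,
{\it Classical descriptive set theory},
Springer, New York, 1995.

\bibitem{GT}
D. Gilbarg and N. S. Trudinger,
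{\it Elliptic partial differential equations of second order},
2nd ed., Springer, Berlin, 1983.

\bibitem{Ber}
Yu. M. Berezanskii,
{\it Expansions in eigenfunctions of selfadjoint operators},
Amer. Math. Soc., Providence, RI, 1968.

\bibitem{Kato}
T. Kato,
Smooth operators and commutators,
Studia Math. {\bf 31} (1968), 535--546.

\end{thebibliography}
\end{document}
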